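# A SHORT PROOF OF THE ORACLE INEQUALITY FOR DRIFT ESTIMATION ON NON COMPACT SUPPORT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Comte and Genon-Catalot obtained an oracle inequality for a penalized least squares estimator of the drift of a discretely observed, geometrically $\beta$-mixing diffusion. Their result allows a non compact estimation set and an unbounded diffusion coefficient, and both the penalty and the collection of models are random. We give a short proof of this theorem. One application of the matrix Bernstein inequality handles the design, the random collection and the random penalty together. The noise is controlled by a Gaussian integral of an exponential martingale, with no Talagrand inequality, chaining or coupling of the Brownian increments. For the same estimator, the argument also lowers the moment condition from order 6 to any order above 4 and removes a squared logarithm from the remainder.

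*Key words and phrases.* Diffusion process. Method of mixtures. Model selection. Nonparametric drift estimation. Oracle inequality.

## 1. INTRODUCTION

Penalized least squares is a classical way to estimate a regression function adaptively (see *e.g.* Barron *et al.*, 1999), and Comte *et al.* (2007) applied it to the drift of a diffusion. The analysis becomes much longer once the usual compactness and boundedness conditions are dropped. Our purpose is to show that most of this extra work can be avoided.

Let $(X_t)_{t\ge0}$ be a stationary, geometrically $\beta$-mixing solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=\eta, \tag{1}$$

with $\eta$ independent of the Brownian motion $W$. From the data $(X_{i\Delta})_{1\le i\le n+1}$, one estimates $b_A=b\mathbf 1_A$ on a given Borel set $A$.

Comte *et al.* (2007) take $A$ compact and $\sigma$ bounded. Both restrictions are removed in Theorem 3.1 of Comte and Genon-Catalot (2018), hereafter CGC, which builds on Cohen *et al.* (2013) and on the regression study of Comte and Genon-Catalot (2020a). Comte (2020) presents the problem through a sequence of regression models. Related results concern independent paths (Comte and Genon-Catalot, 2020b), correlated paths with bounded $\sigma$ (Comte and Marie, 2023) and multiple regression (Dussap, 2023). For the estimation of $\sigma^2$, Ella-Mintsa (2026) relies, like CGC, on Talagrand's inequality. We know of no simpler earlier proof of the theorem of CGC in its full generality. Our comparisons refer to their text of November 8, 2018, which is the version we consulted.

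That proof combines Berbee's coupling with two matrix deviation inequalities, and encloses the random collection of models between two deterministic ones. It then truncates $\sigma$ and the Brownian increments, couples a second time and applies Talagrand's inequality. A last step compares the random penalty with a deterministic one. We replace this scheme by two observations.

*The design.* The random collection only contains models whose empirical Gram matrix exceeds a known multiple $\rho_m$ of the identity. We therefore normalize by $\Psi_m+\rho_m\mathrm{Id}$ instead of the true Gram matrix $\Psi_m$. After this normalization the empirical matrix concentrates however ill-conditioned $\Psi_m$ is, so one event controls every model that the data may admit.

*The noise.* Gaussian integration bounds the noise in a model by the trace of its bracket, plus a fluctuation proportional to the supremum of $\sigma^2$. The trace has the order of the penalty. It is then enough to cut $\sigma^2$ somewhat below the size of the model, measured as in the penalty. Since the models are nested, only one model per dyadic size has to be considered, and the errors form a geometric series.

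The individual devices are known. Gaussian integration is the method of mixtures of Robbins and Siegmund (1970) and de la Peña *et al.* (2004); our computation is a continuous time form of the one in Abbasi-Yadkori *et al.* (2011, Theorem 3). It is used for quadratic forms, with a trace as leading term, by Hsu *et al.* (2012). The regularized normalization comes from ridge regression (see Hsu *et al.*, 2014). The comparison of a spaced subsample with an independent sample follows Yu (1994); see Tu and Recht (2018) for Gram matrices. The truncation of $\sigma$ appears in CGC, at a level depending on $n\Delta$. Our contribution is the choice of the two levels above and the proof that results.

Section 2 lists the assumptions. Section 3 describes the estimator and states the theorem, and Section 4 contains some remarks. The proofs are in Section 5, which ends with the two textbook inequalities that we quote. No lemma of CGC is used.

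## 2. ASSUMPTIONS ON THE DIFFUSION

Put $T=n\Delta$. We suppose that $\Delta\le1$ and $\log T\ge1$, which covers the high frequency setting $\Delta\to0$, $T\to\infty$. Any other fixed bound on $\Delta$ would only change the constants. The conditions on the model are those of CGC.

- **(A1)** The functions $b$ and $\sigma$ are $C^1$ on $\mathbb R$, with $|b'|+|\sigma'|\le L$.
- **(A2)** The scale density $\mathsf s(x)=\exp(-2\int_0^xb/\sigma^2)$ is integrable neither at $-\infty$ nor at $+\infty$, and $1/(\sigma^2\mathsf s)$ is integrable on $\mathbb R$.
- **(A3)** The density $\pi$ of $\eta$ is proportional to $1/(\sigma^2\mathsf s)$.

Thus $X$ is a stationary Markov process. We write $P_u$ for its transition kernel, and also $\pi$ for its marginal law.

- **(A4)** For some $K,\theta>0$ and all $u\ge0$,

$$\beta_X(u):=\int\|P_u(x,\cdot)-\pi\|_{TV}\,\pi(x)\,dx\le Ke^{-\theta u}. \tag{2}$$

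We also assume that $\mathbb E|\eta|^r<\infty$ for some $r>4$. By (A1), $b(\eta)$ and $\sigma(\eta)$ then have moments of order $r$. Set

$$s^2=\mathbb E\sigma^2(\eta)>0,\qquad \delta=1-4/r\in(0,1).$$

The letter $c$ denotes constants that may change from line to line and depend only on $b,\sigma,K,\theta,r$.

The norms of $\mathbb L^2(dx)$ and $\mathbb L^2(\pi)$ are $\|\cdot\|$ and $\|\cdot\|_\pi$. For a vector $v$, $|v|$ is the Euclidean norm and $v'$ the transpose. For symmetric matrices, $\preceq$ is the order of quadratic forms, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|M^{-1}\|_{\rm op}=+\infty$ if $M$ is singular.

## 3. DRIFT ESTIMATION

**3.1. The regression equation.** For $v,w\in\mathbb R^n$, let $\langle v,w\rangle_n=n^{-1}\sum_iv_iw_i$, with norm $\|\cdot\|_n$. In this notation a function $t$ stands for the vector $(t(X_{i\Delta}))_{1\le i\le n}$. By (1),

$$Y_i:=\frac{X_{(i+1)\Delta}-X_{i\Delta}}{\Delta}=b(X_{i\Delta})+R_i+Z_i, \tag{3}$$

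where

$$R_i=\frac1\Delta\int_{i\Delta}^{(i+1)\Delta}\big(b(X_u)-b(X_{i\Delta})\big)du,\qquad Z_i=\frac1\Delta\int_{i\Delta}^{(i+1)\Delta}\sigma(X_u)\,dW_u .$$

This is the decomposition of Comte *et al.* (2007). As $b$ is Lipschitz and $\mathbb E(X_u-X_0)^2\le2u^2\mathbb Eb^2(\eta)+2us^2$, we have

$$\mathbb E\|R\|_n^2\le c\Delta. \tag{4}$$

With $\underline u=\Delta\lfloor u/\Delta\rfloor$, the noise acts on functions through the linear form

$$\nu_n(t)=\langle Z,t\rangle_n=\frac1T\int_\Delta^{T+\Delta}t(X_{\underline u})\,\sigma(X_u)\,dW_u. \tag{5}$$

We apply $\nu_n$ coordinatewise to vector valued functions.

**3.2. The projection estimators.** For $m\ge1$, let $S_m$ be an $m$-dimensional space of functions vanishing outside $A$. Let $\vec\varphi_m$ be the column vector formed by an $\mathbb L^2(dx)$-orthonormal basis of $S_m$.

- **(B1)** The spaces $S_m$ increase with $m$, and $\sup_x|\vec\varphi_m(x)|^2\le c_\varphi^2m$ for all $m$.

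The Gram matrices of this basis for $\|\cdot\|_n$ and $\|\cdot\|_\pi$ are

$$\widehat\Psi_m=\frac1n\sum_{i=1}^n(\vec\varphi_m\vec\varphi_m{}')(X_{i\Delta}),\qquad\Psi_m=\mathbb E\widehat\Psi_m .$$

When $\widehat\Psi_m$ is invertible, the contrast $\gamma_n(t)=\|t\|_n^2-2\langle Y,t\rangle_n$ has a unique minimizer $\hat b_m$ in $S_m$, and

$$\|\hat b_m\|_n^2=\langle Y,\hat b_m\rangle_n=-\gamma_n(\hat b_m). \tag{6}$$

**3.3. Model selection.** Fix $0<\mathfrak d\le\theta/768$ and put

$$N=\frac{\mathfrak d\,T}{\log^2T},\qquad D_m=c_\varphi^2m\|\Psi_m^{-1}\|_{\rm op},\qquad\widehat D_m=c_\varphi^2m\|\widehat\Psi_m^{-1}\|_{\rm op}.$$

The deterministic and random collections of models are

$$\mathcal M=\Big\{m:\ c_\varphi^2m\big(\|\Psi_m^{-1}\|_{\rm op}^2\vee1\big)\le \frac N4\Big\},\qquad\widehat{\mathcal M}=\Big\{m:\ c_\varphi^2m\big(\|\widehat\Psi_m^{-1}\|_{\rm op}^2\vee1\big)\le N\Big\}.$$

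The selected dimension is

$$\hat m\in\arg\min_{m\in\widehat{\mathcal M}}\big\{-\|\hat b_m\|_n^2+\widehat{\rm pen}(m)\big\},\qquad\widehat{\rm pen}(m)=\kappa s^2\frac{\widehat D_m}T. \tag{7}$$

By convention, $\hat b_{\hat m}=0$ if $\widehat{\mathcal M}$ is empty, and $\inf\emptyset=+\infty$.

**Theorem 3.1.** *Assume (A1)–(A4), (B1) and $\mathbb E|\eta|^r<\infty$ for some $r>4$. For every $\kappa\ge384$,*

$$\mathbb E\|\hat b_{\hat m}-b_A\|_n^2\le10\inf_{m\in\mathcal M}\Big[\inf_{t\in S_m}\|b_A-t\|_\pi^2+\kappa c_\varphi^2s^2\frac{m\|\Psi_m^{-1}\|_{\rm op}}{n\Delta}\Big]+c\Delta+\frac c{n\Delta}, \tag{8}$$

$$\mathbb E\|\hat b_{\hat m}-b_A\|_\pi^2\le100\inf_{m\in\mathcal M}\Big[\inf_{t\in S_m}\|b_A-t\|_\pi^2+\kappa c_\varphi^2s^2\frac{m\|\Psi_m^{-1}\|_{\rm op}}{n\Delta}\Big]+c\Delta+\frac c{n\Delta}. \tag{9}$$

This contains Theorem 3.1 of CGC. Those authors take $r=6$, assume that $\pi$ is bounded on $A$ (their condition (A5)), and choose

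$$\mathfrak d=\frac{\theta}{8C_0\big(\|\pi\|_\infty\vee1+\frac13\big)},\qquad C_0\ge72.$$

This value is at most $\theta/768$. With it, $\mathcal M$, $\widehat{\mathcal M}$ and $\hat m$ are exactly their (15)–(17). Their inequalities (18)–(19) are (8)–(9) with unspecified numerical factors and the larger remainder $\log^2(n\Delta)/(n\Delta)$. The threshold $384$ is also the one reached at the end of their proof.

## 4. CONCLUDING REMARKS

The proof below has three ingredients: Proposition 5.1 for the design, Lemma 5.1 for the noise, and the rough moment bound of Lemma 5.2 for the exceptional event. Proposition 5.1 does the work of Proposition 6.1 and Lemmas 6.1, 6.4 and 6.7 of CGC. Lemma 5.1 replaces their Lemma 6.6. Since $\sigma$ is not frozen at the sampling times in (3), their additional martingale remainder does not arise.

Mixing is used twice: to compare a subsample of the design with an independent sample, and to bound the variance of the time average of $\sigma^2(X_u)$. It is never applied to the stochastic integrals, and no bound on $\pi$ is needed.

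The procedure itself is unchanged. In particular, it still involves $s^2$ and a lower bound on $\theta$, and we refer to CGC for calibration and simulations.

## 5. PROOFS

**5.1. Preliminary properties.** By (B1) and the Cauchy–Schwarz inequality, every $t\in S_m$ satisfies

$$\|t\|_\infty^2\le c_\varphi^2m\|t\|^2,\qquad c_\varphi^2m\|t\|^2\le D_m\|t\|_\pi^2,\qquad c_\varphi^2m\|t\|^2\le\widehat D_m\|t\|_n^2, \tag{10}$$

the last two bounds being understood for finite $D_m$ and $\widehat D_m$ respectively.

Both Gram matrices have trace at most $c_\varphi^2m$, hence an eigenvalue at most $c_\varphi^2$. So $D_m\ge m$ and $\widehat D_m\ge m$ for all $m$. As $x\le x^2\vee1$, it follows that

$$m\le D_m\le N/4\quad(m\in\mathcal M),\qquad m\le\widehat D_m\le N\quad(m\in\widehat{\mathcal M}). \tag{11}$$

If $N<1$, then $\mathcal M$ is empty and there is nothing to prove. We assume $N\ge1$ from now on.

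**Proposition 5.1.** *There is an event $\Omega$ with $\mathbb P(\Omega^c)\le cT^{-4}$ on which $\mathcal M\subset\widehat{\mathcal M}$ and*

$$\tfrac37\Psi_m\preceq\widehat\Psi_m\preceq\tfrac73\Psi_m\qquad\text{for all }m\in\widehat{\mathcal M}. \tag{12}$$

**5.2. Proof of Proposition 5.1.** For $m\le N$, put

$$\rho_m=c_\varphi^2m/N,\qquad h_m=(\Psi_m+\rho_m\mathrm{Id})^{-1/2}\vec\varphi_m,$$

so that $|h_m|^2\le N$. Let $H(x)$ be the block diagonal matrix with blocks $h_m(x)h_m(x)'$, $m\le N$. Its dimension is at most $N^2$, and

$$0\preceq H(x)\preceq N\,\mathrm{Id},\qquad\bar H:=\mathbb EH(\eta)\preceq\mathrm{Id},\qquad\mathbb EH(\eta)^2\preceq N\bar H\preceq N\,\mathrm{Id}. \tag{13}$$

For nonempty $J\subset\{1,\dots,n\}$, define

$$F_J=\Big\|\frac1{|J|}\sum_{i\in J}H(X_{i\Delta})-\bar H\Big\|_{\rm op}\le N .$$

Write $F=F_{\{1,\dots,n\}}$ and $\Omega=\{F\le2/5\}$.

• *Properties of $\Omega$.* On $\Omega$, for all $m\le N$,

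$$\pm(\widehat\Psi_m-\Psi_m)\preceq\tfrac25(\Psi_m+\rho_m\mathrm{Id}).$$

If $m\in\mathcal M$, then (11) gives $\rho_m\mathrm{Id}\preceq\Psi_m/4$. Hence $\widehat\Psi_m\succeq\Psi_m/2$, and $m\in\widehat{\mathcal M}$.

If $m\in\widehat{\mathcal M}$, then (11) gives $\rho_m\mathrm{Id}\preceq\widehat\Psi_m$. Hence $\pm(\widehat\Psi_m-\Psi_m)\preceq\frac25(\Psi_m+\widehat\Psi_m)$, which is (12).

• *Probability of $\Omega^c$.* By enlarging $c$, we may assume that $T$ exceeds a threshold depending only on $\theta$. Split $\{1,\dots,n\}$ into residue classes modulo $q=\lceil6\log T/(\theta\Delta)\rceil$. The size $p$ of any class $J$ satisfies

$$\frac{\theta T}{6\log T+\theta}-1\le p\le\frac{\theta T}{6\log T}+1 .$$

Since $N\le\theta T/(768\log^2T)$ and $768/6=128>112$, for large $T$ we get

$$N\le112\,N\log T\le p\le T .$$

The variables $(X_{i\Delta})_{i\in J}$ form a stationary Markov chain with kernel $P_{q\Delta}$. Replace its transitions by independent draws from $\pi$, one at a time. By (2), each replacement changes the probability of any event by at most $\beta_X(q\Delta)\le KT^{-6}$. For independent variables, (13) allows us to apply Theorem 5.1 with $\ell=N$, $v=pN$ and $x=3p/8$. Therefore

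$$\mathbb P(F_J>3/8)\le2N^2e^{-p/(16N)}+pKT^{-6}\le(2+K)T^{-5}.$$

Now $F\le\sum_J(|J|/n)F_J$ and $\frac25-\frac38=\frac1{40}$. Markov's inequality and convexity give

$$\mathbb P(\Omega^c)\le40\,\mathbb E\big(F-\tfrac38\big)_+\le40\max_J\mathbb E\big(F_J-\tfrac38\big)_+\le40N(2+K)T^{-5}\le cT^{-4}.\qquad\square$$

**5.3. Proof of Theorem 3.1.** Write $\hat b=\hat b_{\hat m}$. We use two lemmas, proved in the next subsections.

**Lemma 5.1.** *There is a random variable $U\ge0$ with $\mathbb EU\le c$ such that, for all $m$ with $D_m\le3N$ and all $t\in S_m$,*

$$T\nu_n^2(t)\le(6s^2D_m+U)\big(\|t\|_\pi^2+\|t\|_n^2\big).$$

**Lemma 5.2.** *We have $\mathbb E\|\hat b\|_\infty^4\le cT^2$.*

• *Risk on $\Omega^c$.* Let $\|\cdot\|_*$ be $\|\cdot\|_n$ or $\|\cdot\|_\pi$. Then $\|\hat b\|_*\le\|\hat b\|_\infty$ and $\mathbb E\|b_A\|_*^4\le\mathbb Eb^4(\eta)$. By Lemma 5.2 and the Cauchy–Schwarz inequality,

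$$\mathbb E\big[\|\hat b-b_A\|_*^2\mathbf 1_{\Omega^c}\big]\le cT\,\mathbb P(\Omega^c)^{1/2}\le c/T. \tag{14}$$

• *Risk on $\Omega$.* Fix $m\in\mathcal M$ and $t\in S_m$, and work on $\Omega$. Put

$$k=m\vee\hat m,\qquad f=\hat b-t\in S_k,\qquad x=\|\hat b-b_A\|_n,\qquad y=\|t-b_A\|_n .$$

Both $m$ and $k$ belong to $\widehat{\mathcal M}$. By (11) and (12),

$$D_k\le\tfrac73\widehat D_k\le3N,\qquad\widehat D_m\le\tfrac73D_m,\qquad\|f\|_\pi^2\le\tfrac73\|f\|_n^2. \tag{15}$$

Lemma 5.1 thus gives $|\nu_n(f)|\le\chi\|f\|_n$, where $\chi^2=\frac{10}{3T}(14s^2\widehat D_k+U)$. Since $8\cdot\frac{10}3\cdot14<384\le\kappa$ and $k\in\{m,\hat m\}$,

$$8\chi^2\le\widehat{\rm pen}(m)+\widehat{\rm pen}(\hat m)+27\,U/T. \tag{16}$$

By (6) and (7), $\gamma_n(\hat b)+\widehat{\rm pen}(\hat m)\le\gamma_n(t)+\widehat{\rm pen}(m)$. We insert (3), recalling that $\hat b$ and $t$ vanish outside $A$, and then use $\|f\|_n\le x+y$:

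$$\begin{aligned}x^2&\le y^2+2\nu_n(f)+2\langle R,f\rangle_n+\widehat{\rm pen}(m)-\widehat{\rm pen}(\hat m)\\&\le y^2+2(\chi+\|R\|_n)(x+y)+\widehat{\rm pen}(m)-\widehat{\rm pen}(\hat m)\\&\le\tfrac12x^2+\tfrac32y^2+8\chi^2+8\|R\|_n^2+\widehat{\rm pen}(m)-\widehat{\rm pen}(\hat m).\end{aligned}$$

With (16), this becomes

$$x^2\le3y^2+4\,\widehat{\rm pen}(m)+16\|R\|_n^2+54\,U/T.$$

Now $\mathbb Ey^2=\|t-b_A\|_\pi^2$, so (4) and (15) yield

$$\mathbb E[x^2\mathbf 1_\Omega]\le3\|t-b_A\|_\pi^2+10\,\kappa s^2\frac{D_m}T+c\Delta+\frac cT. \tag{17}$$

Adding (14) and taking the infimum over $t$ and $m$ proves (8).

For the other norm, (15) shows that on $\Omega$,

$$\|\hat b-b_A\|_\pi^2\le\tfrac{14}3\|f\|_n^2+2\|t-b_A\|_\pi^2\le10(x^2+y^2)+2\|t-b_A\|_\pi^2 .$$

Hence (9) also follows from (14) and (17). $\square$

**5.4. Proof of Lemma 5.1.** Let $D\in\{1,2,4,\dots\}$ be such that $D_m\le D$ for some $m$. There are finitely many such $m$, because $D_m\ge m$. Let $S$ be the largest of the corresponding spaces, and let $g$ be the column vector formed by an $\mathbb L^2(\pi)$-orthonormal basis of $S$. By (10),

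$$|g(x)|^2=\sup\{t^2(x):t\in S,\ \|t\|_\pi=1\}\le D.$$

Define

$$\Gamma=\frac1n\sum_{i=1}^n(gg')(X_{i\Delta}),\qquad\xi=\sqrt T\,\nu_n(g),\qquad Q_D=\xi'(\mathrm{Id}+\Gamma)^{-1}\xi .$$

For $t=v'g\in S$, the Cauchy–Schwarz inequality gives

$$T\nu_n^2(t)=(v'\xi)^2\le Q_D\,v'(\mathrm{Id}+\Gamma)v=Q_D\big(\|t\|_\pi^2+\|t\|_n^2\big). \tag{18}$$

We shall prove that

$$\mathbb E(Q_D-3s^2D)_+\le c\big(D/T+D^{-\delta}\big). \tag{19}$$

This implies the lemma. Indeed, let $U$ be the sum of $(Q_D-3s^2D)_+$ over the values of $D$ considered above that do not exceed $6N$. Summing two geometric series gives $\mathbb EU\le c(N/T+1)\le c$. For $D_m\le3N$, it remains to apply (18) with the power of two such that $D_m\le D<2D_m$.

• *Truncation.* Set $a=D^{1-\delta}=D^{4/r}$. Write $\xi=\xi_1+\xi_2$ by splitting the integral (5) according to whether $\sigma^2(X_u)\le a$ or $\sigma^2(X_u)>a$. By the Itô isometry,

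$$\mathbb E|\xi_2|^2\le D\,\mathbb E\big[\sigma^2(\eta)\mathbf 1_{\sigma^2(\eta)>a}\big]\le Da^{1-r/2}\,\mathbb E|\sigma(\eta)|^r=cD^{-\delta}. \tag{20}$$

The bracket of $\xi_1$ is the matrix

$$B=\frac1T\int_\Delta^{T+\Delta}(gg')(X_{\underline u})\,\sigma^2(X_u)\mathbf 1_{\sigma^2(X_u)\le a}\,du .$$

It satisfies

$$B\preceq a\Gamma,\qquad\operatorname{Tr}B\le DV,\qquad\text{where }V=\frac1T\int_\Delta^{T+\Delta}\sigma^2(X_u)\,du. \tag{21}$$

• *Gaussian integration.* The integrand of $\xi_1$ is bounded, so $\mathbb E\exp(v'\xi_1-v'Bv/2)=1$ for every vector $v$. Integrate in $v$ against the law $\mathcal N(0,a^{-1}\mathrm{Id})$. Completing the square and using Fubini's theorem, we find that

$$\mathcal E=\det(\mathrm{Id}+B/a)^{-1/2}\exp\Big(\frac1{2a}\,\xi_1'(\mathrm{Id}+B/a)^{-1}\xi_1\Big)$$

has expectation $1$. By (21) and $\log\det(\mathrm{Id}+B/a)\le\operatorname{Tr}B/a$,

$$\xi_1'(\mathrm{Id}+\Gamma)^{-1}\xi_1\le\xi_1'(\mathrm{Id}+B/a)^{-1}\xi_1\le DV+2a\log\mathcal E .$$

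Hence $Q_D\le2DV+4a\log\mathcal E+2|\xi_2|^2$. As $aD^\delta=D$, this reads

$$Q_D-3s^2D\le2D\Big(V-s^2-\frac{s^2}4\Big)+4a\Big(\log\mathcal E-\frac{s^2D^\delta}8\Big)+2|\xi_2|^2 .$$

Apply $z-s^2/4\le z^2/s^2$ to the first term and $z\le e^z$ to the second. Since $\mathbb EV=s^2$ and $\mathbb E\mathcal E=1$,

$$\mathbb E(Q_D-3s^2D)_+\le\frac{2D}{s^2}\operatorname{Var}V+4De^{-s^2D^\delta/8}+2\,\mathbb E|\xi_2|^2 .$$

In view of (20), the last two terms are at most $cD^{-\delta}$. So (19) follows once we know that $\operatorname{Var}V\le c/T$.

• *Variance of $V$.* This is the usual covariance bound under mixing. Let $\mu_u$ be the law of $(X_0,X_u)$ minus $\pi\otimes\pi$. The measure $|\mu_u|$ has mass at most $2\beta_X(u)$ and is bounded by the sum of these two laws. The Hölder and Cauchy–Schwarz inequalities give

$$\big|\operatorname{Cov}\big(\sigma^2(X_0),\sigma^2(X_u)\big)\big|\le\int\sigma^2(x)\sigma^2(y)\,d|\mu_u|\le\big(2\beta_X(u)\big)^\delta\big(2\,\mathbb E|\sigma(\eta)|^r\big)^{4/r}.$$

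By (2), $\operatorname{Var}V\le(c/T)\int_0^\infty e^{-\theta\delta u}du\le c/T$. $\square$

**5.5. Proof of Lemma 5.2.** Let

$$\zeta_k=|\nu_n(\vec\varphi_k)|^2=\sup\{\nu_n^2(t):t\in S_k,\ \|t\|=1\}.$$

This quantity is nondecreasing in $k$. By (5), (B1) and Theorem 5.2,

$$(\mathbb E\zeta_k^2)^{1/2}\le c\,c_\varphi^2k/T. \tag{22}$$

The coordinates of $b+R$ are time averages of $b(X_u)$, so $\mathbb E\|b+R\|_n^4\le\mathbb Eb^4(\eta)$ by Jensen's inequality.

When $\widehat{\mathcal M}$ is nonempty, (3), (6), (10) and (11) give

$$\|\hat b\|_n^2=\langle b+R,\hat b\rangle_n+\nu_n(\hat b)\le\Big(\|b+R\|_n+\Big(\frac{N\zeta_{\hat m}}{c_\varphi^2\hat m}\Big)^{1/2}\Big)\|\hat b\|_n ,$$

as well as $\|\hat b\|_\infty^2\le N\|\hat b\|_n^2$. Rounding $\hat m\le N$ up to a power of two, we obtain

$$\|\hat b\|_\infty^2\le2N\|b+R\|_n^2+4N^2\sum_{k=2^j\le2N}\frac{\zeta_k}{c_\varphi^2k}.$$

This bound also holds when $\widehat{\mathcal M}$ is empty. The sum has at most $c\log T$ terms, so Minkowski's inequality and (22) yield

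$$(\mathbb E\|\hat b\|_\infty^4)^{1/2}\le cN+c\,\frac{N^2\log T}T\le cT.\qquad\square$$

**5.6. Appendix.** The two inequalities quoted above are the matrix Bernstein inequality for independent summands (Tropp, 2015, Theorem 6.1.1) and the fourth moment bound for Itô integrals (Mao, 2007, Chapter 1, Theorem 7.1).

**Theorem 5.1.** *Let $M_1,\dots,M_p$ be independent, centered, symmetric $d\times d$ random matrices. Suppose that $\|M_i\|_{\rm op}\le\ell$ for all $i$ and $\|\sum_i\mathbb EM_i^2\|_{\rm op}\le v$. Then, for $x>0$,*

$$\mathbb P\Big(\Big\|\sum_iM_i\Big\|_{\rm op}\ge x\Big)\le2d\exp\Big(-\frac{x^2/2}{v+\ell x/3}\Big).$$

**Theorem 5.2.** *Let $I$ be a time interval of length $T$, and let $G$ be a progressively measurable $\mathbb R^d$-valued process with $\mathbb E\int_I|G_u|^4du<\infty$. Then*

$$\mathbb E\Big|\int_IG_u\,dW_u\Big|^4\le36\,T\;\mathbb E\int_I|G_u|^4\,du .$$

## REFERENCES

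[1] Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Online least squares estimation with self-normalized processes: an application to bandit problems. arXiv:1102.2670.

[2] Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113**, 301–413.

[3] Cohen, A., Davenport, M.A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13**, 819–834.

[4] Comte, F. (2020). From regression function to diffusion drift estimation in nonparametric setting. *ESAIM Proc. Surveys* **68**, 20–34.

[5] Comte, F. and Genon-Catalot, V. (2018). Drift estimation on non compact support for diffusion models. Preprint, November 8, 2018. Journal version: *Stochastic Process. Appl.* **134** (2021), 174–207.

[6] Comte, F. and Genon-Catalot, V. (2020a). Regression function estimation as a partly inverse problem. *Ann. Inst. Statist. Math.* **72**, 1023–1054.

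[7] Comte, F. and Genon-Catalot, V. (2020b). Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. *Ann. Statist.* **48**, 3336–3365.

[8] Comte, F., Genon-Catalot, V. and Rozenholc, Y. (2007). Penalized nonparametric mean square estimation of the coefficients of diffusion processes. *Bernoulli* **13**, 514–543.

[9] Comte, F. and Marie, N. (2023). Nonparametric drift estimation from diffusions with correlated Brownian motions. *J. Multivariate Anal.* **198**. arXiv:2210.13173.

[10] de la Peña, V.H., Klass, M.J. and Lai, T.L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32**, 1902–1933.

[11] Dussap, F. (2023). Nonparametric multiple regression by projection on non-compactly supported bases. *Ann. Inst. Statist. Math.* **75**. hal-03506635.

[12] Ella-Mintsa, E.-M. (2026). Nonparametric estimation of the diffusion coefficient of an ergodic diffusion process on non-compact supports under Osgood's conditions. arXiv:2607.10230.

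[13] Hsu, D., Kakade, S.M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* **17**, no. 52.

[14] Hsu, D., Kakade, S.M. and Zhang, T. (2014). Random design analysis of ridge regression. *Found. Comput. Math.* **14**, 569–600.

[15] Mao, X. (2007). *Stochastic differential equations and applications.* Second edition. Horwood, Chichester.

[16] Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* **41**, 1410–1429.

[17] Tropp, J.A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8**, 1–230.

[18] Tu, S. and Recht, B. (2018). Least-squares temporal difference learning for the linear quadratic regulator. *Proc. 35th International Conference on Machine Learning.* arXiv:1712.08642.

[19] Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **22**, 94–116.
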